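\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{lema}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{remk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rp}{\mathcal{R}}
\newcommand{\Rn}{\mathcal{R}_{\mathcal{N}}}
\begin{document}
\title{Sharp Generalization Bounds for Transfer Metric Learning with Sparse Base Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Transfer distance metric learning is intended for target tasks with few labels, so it matters how many labels it needs. The decomposition based method (DTDML) of Luo, Liu, Tao and Xu builds the target metric as an $\ell_1$-penalized combination of rank-one base metrics taken from $m$ source metrics. Its generalization bound rests on uniform stability. It treats the source weights as fixed and diverges as the Frobenius penalty vanishes. This paper determines, up to absolute constants, the guarantee that the $\ell_1$ penalty provides. Let $G$ be the penalized worst-case loss of the source metric, and let $\rho$ be one plus the ratio of the Lipschitz constant of the pair loss to the $\ell_1$ weight. With $N$ samples and confidence $1-\delta$, the generalization error is $O(G\sqrt{\kappa/N}+G\kappa/N)$ for an explicit $\kappa=O(\rho\sqrt{\ln(em\rho)\ln(e\rho)}+\rho\ln(2/\delta))$. The bound holds in every dimension, for non-smooth losses and with learned source weights. The required sample size is nearly linear in the Lipschitz constant, whereas it is quartic in the original bound and quadratic in later stability and Rademacher bounds. For weak Frobenius penalties and $N$ at least of order $\kappa$, we prove a lower bound for the DTDML solution itself that matches in $N$, $\rho$, $m$ and $\delta$, including all logarithms.
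\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{earest} neighbor rules, clustering and retrieval all depend on how distances are measured. A Mahalanobis metric can be fitted to similar and dissimilar pairs, but it has order $d^2$ entries in dimension $d$, and labels are expensive. Transfer metric learning reduces this cost by reusing metrics that were trained on related tasks.

Luo, Liu, Tao and Xu~\cite{Luo} introduced decomposition based transfer distance metric learning (DTDML) for this purpose. The eigenvectors of $m$ source metrics supply $md$ rank-one base metrics. Their coefficients are fitted under an $\ell_1$ penalty of weight $\gamma_C$, and a Frobenius penalty of weight $\gamma_A$ draws the result toward a mixture of the sources. The main theorem of~\cite{Luo} bounds the generalization error through the stability created by the second penalty. That bound gains nothing from the $\ell_1$ penalty or from the form of the base metrics. Its proof also keeps the mixture fixed, although the algorithm learns it.

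This paper analyzes the sparse combination directly. Let $\Lambda$ be the Lipschitz constant of the pair loss with respect to the metric, and let $\rho=1+\Lambda/\gamma_C$. We show that, at fixed relative accuracy and confidence, DTDML generalizes from
\[
O\big(\rho\sqrt{\ln(em\rho)\ln(e\rho)}\big)
\]
samples, whatever $d$ and $\gamma_A$ are and whether or not the mixture is learned. The number of sources thus enters the sample size only through $\sqrt{\ln m}$. When the training loss vanishes, the error decays as $1/N$ up to a logarithmic factor, even for the hinge loss. We also construct two-class problems on which every DTDML solution attains our bound, provided that $\gamma_A$ is small. No bound of smaller order can therefore hold for all $\gamma_A$.

Recent research has sharpened the passage from stability to generalization~\cite{BKZ,LLK,NN1,NN2}. The resulting bounds still contain the stability coefficient, which is of order $\Lambda^2/(\gamma_AN)$. Rademacher bounds for $\ell_1$ balls, in the style of~\cite{CGY}, need order $\rho^2$ samples. A linear dependence on the inverse $\ell_1$ weight was obtained for pointwise linear classifiers by Alishahi \emph{et al.}~\cite{AMOP}. Our contribution relative to that work is the treatment of redundant systems of base metrics and of pairwise data, with the exact dependence on $m$ and $\rho$.

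Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:main} states the problem and the results, Section~\ref{sec:compare} compares the bounds, and Section~\ref{sec:conclusion} discusses their limits. The proofs are in the appendices.

\section{Related Work}
\label{sec:related}

\subsection{Generalization in metric learning and metric transfer}
Jin \emph{et al.}~\cite{Jin} applied uniform stability~\cite{BE} to metric learning with a Frobenius penalty, and~\cite{Luo} follows their approach. Perrot and Habrard~\cite{PH} and Ahmed \emph{et al.}~\cite{Ahmed} studied regularization toward one and several source metrics, respectively. Lei \emph{et al.}~\cite{LLK} extended the moment inequality of Bousquet \emph{et al.}~\cite{BKZ} to pairwise losses, which replaces a factor $\sqrt N$ in the stability term by $\ln N$. For pointwise losses, Nguyen-Cung and Nguyen~\cite{NN1,NN2} removed this logarithm and obtained a sampling term that depends on the variance.

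Cao \emph{et al.}~\cite{CGY} treated general matrix norms by Rademacher averages over independent blocks of pairs. Shi \emph{et al.}~\cite{SBS} analyzed sparse combinations of rank-one metrics by robustness, and their bound contains a covering number of the instance space. Bounds that improve for small risk are well known for smooth losses~\cite{SST}, also under hypothesis transfer~\cite{KO}. The hinge loss of DTDML is not smooth.

\subsection{Complexity of $\ell_1$-regularized models}
The closest result that we know is due to Alishahi \emph{et al.}~\cite{AMOP}. They give dimension-free upper and lower bounds on the number of samples needed to approximate a regularized Lipschitz classification objective. For the $\ell_1$ penalty they find a linear dependence on the inverse weight. DTDML is linear in the vector of base distances, but the Euclidean norm of this vector can grow as $\sqrt m$. A bound expressed through that norm is therefore polynomial in $m$. We work in the space of matrices instead, where the cost is $\sqrt{\ln m}$.

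Several ideas in our proof have precedents. Entropy estimates for linear classes by operator factorization appear in~\cite{WSS}, and dual Sudakov estimates are classical in the sampling of $L_1$ norms~\cite{BLMz}. Maurer and Pontil~\cite{MP} replaced the number of Lasso features by a sum of second moments. Our approximations from below resemble bracketing, and we use offset Rademacher processes as in~\cite{LRS}.

\textbf{Notations:} The target sample $\cN=\{z_i\}_{i=1}^N$, $N\ge2$, is i.i.d. Each $z_i$ consists of a label and a vector $x_i\in\mathbb R^d$ with $\|x_i\|_2\le R$. The pair label $y_{ij}\in\{\pm1\}$ is a symmetric function of $(z_i,z_j)$. For class labels, $y_{ij}=1$ exactly when the classes agree. We write $\|x\|_A^2=x^TAx$, even if $A$ is indefinite, and $(t)_+=\max\{t,0\}$. The letters $c,C,C_0,\ldots$ denote positive absolute constants, and $\asymp$ means equality up to such constants. The variables $\sigma_i$ are independent uniform signs.

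\section{Generalization of decomposition based metric transfer}
\label{sec:main}

\subsection{Problem formulation}
The source metrics $A_1,\ldots,A_m\succcurlyeq0$ and the base vectors $u_1,\ldots,u_n$ are fixed independently of $\cN$. We assume that
\begin{equation}
\label{eq:frame}
\|u_r\|_2\le1,\qquad \sum_{r=1}^nu_ru_r^T\preccurlyeq mI .
\end{equation}
This holds for the eigenvectors of the sources. For any other unit vectors, such as random bases, our upper bounds apply with $m$ read as $\|\sum_ru_ru_r^T\|_2\le n$.

Let $A_\theta=\sum_r\theta_ru_ru_r^T$, and let $g:\mathbb R\to[0,\infty)$ be $L$-Lipschitz. The pair loss and the two risks are
\[
V(A,z_i,z_j)=g\big(y_{ij}[1-\|x_i-x_j\|_A^2]\big),\quad
\Rp(A)=\E V(A,z_1,z_2),\quad
\Rn(A)=\frac{2}{N(N-1)}\sum_{i<j}V(A,z_i,z_j).
\]
With $\Lambda=4LR^2$ we have
\begin{equation}
\label{eq:lip}
|V(A,z,z')-V(A',z,z')|\le\Lambda\|A-A'\|_F,\qquad\|A_\theta\|_F\le\|\theta\|_1 .
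\end{equation}
For $\gamma_A,\gamma_C>0$ and $\gamma_B\ge0$, DTDML minimizes
\begin{equation}
\label{eq:dtdml}
\Rn(A_\theta)+\frac{\gamma_A}{2}\Big\|A_\theta-\sum_{p=1}^m\alpha_pA_p\Big\|_F^2+\frac{\gamma_B}{2}\|\alpha\|_2^2+\gamma_C\|\theta\|_1
\end{equation}
over $\theta\in\mathbb R^n$. We consider two treatments of the weights $\alpha$, which lie in the probability simplex.
\begin{itemize}
\item \emph{Fixed weights}, as in the proofs of~\cite{Luo}. Here we put $A_S=\sum_p\alpha_pA_p$ and $\omega=0$.
\item \emph{Learned weights}, as in the algorithm of~\cite{Luo}, where (\ref{eq:dtdml}) is also minimized over $\alpha$. Here we put $A_S=\frac1m\sum_pA_p$ and $\omega=\max_p\|A_p-A_S\|_F$.
\end{itemize}
A solution is denoted by $\theta_\cN$, and $A_\cN=A_{\theta_\cN}$. Following~\cite{Luo}, let $\theta_S$ satisfy $A_{\theta_S}=A_S$. For source eigenvectors we take the weighted eigenvalues, so that $\|\theta_S\|_1=\operatorname{tr}A_S$. Put
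\[
g_{A_S}=\sup_{z,z'}V(A_S,z,z'),\qquad G=g_{A_S}+\gamma_C\|\theta_S\|_1 .
\]
In this notation, Theorem~4 of~\cite{Luo} says that, for convex $g$ and fixed weights, with probability at least $1-\delta$,
\begin{equation}
\label{eq:old}
\Rp(A_\cN)-\Rn(A_\cN)\le\frac{8\Lambda^2}{\gamma_AN}+\Big(\frac{8\Lambda^2}{\gamma_A}+4g_{A_S}+4\Lambda\sqrt{\frac{2G}{\gamma_A}}\Big)\sqrt{\frac{\ln(1/\delta)}{2N}} .
\end{equation}

\subsection{Theoretical analysis}
We first bound the complexity of the metrics that have small loss, then derive the generalization bound, and finally show that it is attained.

\subsubsection{Local complexity}
The following quantity takes the place of the number of parameters.

\begin{defn}
\emph{(Effective dimension).} For $\rho,m\ge1$, let
\begin{equation}
\label{eq:D}
a=\min\{\rho^2,\ln(em\rho)\},\qquad\beta=\ln(e\rho^2/a),\qquad D(\rho,m)=\sqrt{a\beta}.
\end{equation}
\end{defn}

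The function $a\ln(e\rho^2/a)$ increases on $(0,\rho^2]$, and $1\le\ln(e\rho)\le\min\{a,\rho\}$. Hence
\begin{equation}
\label{eq:Drange}
\ln(e\rho)\le D(\rho,m)\le\min\big\{\rho,\sqrt{2\ln(em\rho)\ln(e\rho)}\big\}.
\end{equation}
We use two classical facts about Gaussian processes.

\begin{thm}
\label{thm:tools}
Let $\Gamma$ be a standard Gaussian vector in a Euclidean space.
\begin{enumerate}
\item \emph{(Majorizing measures~\cite{Tal}).} Every finite set $T$ has partitions $\mathcal P_j$, $j\ge0$, into at most $2^{2^j}$ cells, which are singletons for large $j$, such that
\[
\sum_{j\ge0}2^{j/2}\operatorname{diam}\mathcal P_j(t)\le C\,\E\max_{t'\in T}\langle\Gamma,t'\rangle\qquad(t\in T).
\]
Here $\mathcal P_j(t)$ is the cell that contains $t$.
\item \emph{(Dual Sudakov inequality~\cite{PTJ,LT}).} For every seminorm $\|\cdot\|_*$ and every $\epsilon>0$, the Euclidean unit ball can be covered by at most $\exp(C(\E\|\Gamma\|_*)^2/\epsilon^2)$ balls of $\|\cdot\|_*$-radius $\epsilon$.
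\end{enumerate}
\end{thm}

For $v\in\mathbb R^k$, write $Pv=\frac1k\sum_iv(i)$ and $\|v\|_P=(Pv^2)^{1/2}$. Operations on such vectors are coordinatewise. In the next two lemmas, $\ell_1,\ldots,\ell_k:\mathbb R\to[0,\infty)$ are $1$-Lipschitz, and $\ell(f)$ is the vector with entries $\ell_i(f(i))$. The first lemma uses nonnegativity to share a small mean loss among all the scales of a chain. This avoids a factor for the number of scales.

\begin{lema}
\label{lem:chain}
Let $F\subset\mathbb R^k$ be finite, with $\ell(f)\in[0,1]^k$ and $P\ell(f)\le\tau$ for all $f\in F$. For each $j\ge0$, let $f\mapsto(f_j,\epsilon_j)\in\mathbb R^k\times[0,\infty)$ be a map on $F$ that takes at most $\exp(3\cdot2^j)$ values, with $(f_j,\epsilon_j)=(f,0)$ for large $j$. Suppose that for every $f\in F$,
\[
\sum_j2^j\epsilon_j\le D_1,\qquad\sum_j2^{j/2}\big\|(|f-f_j|-\epsilon_j)_+\big\|_P\le D_2 .
\]
Then
\[
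\E\max_{f\in F}\frac1{\sqrt k}\sum_i\sigma_i\ell_i(f(i))\le C\big(\sqrt\tau+\sqrt{\tau D_1}+D_2\big).
\]
\end{lema}

Theorem~\ref{thm:tools} supplies such a chain for combinations of base metrics.

\begin{lema}
\label{lem:local}
Assume (\ref{eq:frame}). Let $\xi_1,\ldots,\xi_k$ lie in the unit ball of $\mathbb R^d$, let $f_\theta(i)=\xi_i^TA_\theta\xi_i$, and suppose that $\ell(f_\theta)\in[0,1]^k$ whenever $\|\theta\|_1\le1$. Then for all $\rho\ge1$ and $s\ge k/\rho$,
\[
\E\sup\Big\{\sum_i\sigma_i\ell_i(f_\theta(i)):\ \|\theta\|_1\le1,\ \sum_i\ell_i(f_\theta(i))\le s\Big\}\le C_1\sqrt{sD(\rho,m)} .
\]
\end{lema}

\subsubsection{Generalization error bound}
Lemma~\ref{lem:local} yields an inequality that holds on a whole $\ell_1$ ball.

\begin{thm}
\label{thm:uniform}
Assume (\ref{eq:frame}). Let $B>0$ and $M\ge\Lambda B$ be such that $V(A_\theta,\cdot,\cdot)\le M$ whenever $\|\theta\|_1\le B$. Fix $\rho\ge1$, $\lambda\in(0,1/2]$ and $\delta\in(0,1)$. With probability at least $1-\delta$, all $\theta$ with $\|\theta\|_1\le B$ satisfy
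\begin{equation}
\label{eq:uniform}
|\Rp(A_\theta)-\Rn(A_\theta)|\le4\lambda\Big(\Rn(A_\theta)+\frac M\rho\Big)+\frac{CM\,[D(\rho,m)+\ln(2/\delta)]}{\lambda N}.
\end{equation}
\end{thm}

\begin{coro}
\label{cor:fast}
With $B$ and $M$ as above, let $\mathcal E=M[\sqrt{\ln(emN)\ln(eN)}+\ln(2/\delta)]/N$. With probability at least $1-\delta$, all $\theta$ with $\|\theta\|_1\le B$ satisfy
\[
|\Rp(A_\theta)-\Rn(A_\theta)|\le C\big(\sqrt{\Rn(A_\theta)\,\mathcal E}+\mathcal E\big).
\]
\end{coro}

Our main result replaces (\ref{eq:old}).

\begin{thm}
\label{thm:main}
Assume (\ref{eq:frame}), let $\delta\in(0,1)$, and put
\begin{equation}
\label{eq:kappa}
\rho=1+\frac{\Lambda}{\gamma_C},\qquad\kappa=\rho\,\big[D(\rho,m)+\ln(2/\delta)\big].
\end{equation}
For fixed or learned weights, with probability at least $1-\delta$, every solution of (\ref{eq:dtdml}) satisfies
\begin{equation}
\label{eq:main}
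|\Rp(A_\cN)-\Rn(A_\cN)|\le C\min\bigg\{G\Big(\sqrt{\frac\kappa N}+\frac\kappa N\Big),\ \Big(g_{A_S}+\Lambda\sqrt{\frac G{\gamma_A}}+\Lambda\omega\Big)\sqrt{\frac{\ln(2/\delta)}N}\bigg\}.
\end{equation}
\end{thm}

\begin{remk}
The first entry of the minimum is the new one. The second is a routine Rademacher estimate. We include it so that, for fixed weights and $\delta\le1/2$, (\ref{eq:main}) is never larger than a constant times (\ref{eq:old}). Neither entry requires $g$ to be convex.
\end{remk}

\begin{remk}
The first entry holds simultaneously for all $\theta$ with $\Rn(A_\theta)+\gamma_C\|\theta\|_1\le G$. It therefore covers inexact solutions that satisfy this inequality, as well as values of $\gamma_A$ and $\gamma_B$ that are tuned on the training sample. Corollary~\ref{cor:fast} applies to the same $\theta$ with $B=G/\gamma_C$ and $M=2G\rho$.
\end{remk}

\subsubsection{Lower bound}
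We now take the hinge loss $g(t)=(-t)_+$ used in~\cite{Luo}, so $L=1$, and we let the base vectors be the source eigenvectors.

\begin{thm}
\label{thm:lower}
There are absolute constants $c,C,\rho_0$ with the following property. Let $R,\gamma_C>0$, an integer $m\ge1$ and $\delta\in(0,1/4]$ be given, and define $\rho$ and $\kappa$ by (\ref{eq:kappa}). Suppose that $\rho\ge\rho_0$ and $N\ge C\kappa$. Then there are a dimension $d$, $m$ positive definite source metrics with simple eigenvalues, and a two-class distribution on $\{\|x\|_2\le R\}$, such that $1/2\le G\le2$ and the following holds. For fixed or learned weights, every $\gamma_B\ge0$ and every $0<\gamma_A\le c\gamma_C^2\sqrt{\kappa/N}$, with probability at least $2\delta$, every solution of (\ref{eq:dtdml}) satisfies
\[
\Rp(A_\cN)-\Rn(A_\cN)\ge c\,G\sqrt{\kappa/N}.
\]
\end{thm}

\begin{remk}
Let $\rho\ge\rho_0$ and $\delta\le1/4$, and let $\varepsilon$ be below an absolute constant. By Theorems~\ref{thm:main} and~\ref{thm:lower}, the sample size beyond which the error is at most $\varepsilon G$ with confidence $1-\delta$, on all problems and for all $\gamma_A$, is of exact order $\kappa/\varepsilon^2$.
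\end{remk}

The proof uses problems whose penalized population risk has many exact minimizers. Their distributions have $K+2$ atoms. The first class consists of $o=0$, of mass $1/2$, and of points $\zeta_1,\ldots,\zeta_K$, each of mass $\pi=1/(16K)$. The second class is one point $o'$ of mass $7/16$. For $I\subset\{1,\ldots,K\}$, write $\zeta_I=\{\zeta_i:i\in I\}$.

\begin{lema}
\label{lem:hard}
Let $R^2=2$ and $\gamma=\gamma_C=8/(\rho-1)$, with $\rho$ sufficiently large. Suppose that either
\begin{itemize}
\item[(a)] $J=1$, $K=\lfloor1/(8\gamma)\rfloor$ and $m\ge1$; or
\item[(b)] $J$ is an integer in $[1,\rho^2]$, $K=\lceil\rho\sqrt J\rceil$ and $m\ge\binom KJ$.
\end{itemize}
Then one can choose the $K+2$ points in $\{\|x\|_2\le R\}$, $m$ orthonormal bases, and vectors $\theta^I$ indexed by the $J$-element sets $I\subset\{1,\ldots,K\}$, with the following properties.
\begin{enumerate}
\item Each $\theta^I$ minimizes $\Rp(A_\theta)+\gamma\|\theta\|_1$ over $\mathbb R^{md}$, and $\|\theta^I\|_1\le C\rho$.
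\item Let $Q$ be the first class in case (a), and $Q=\{o\}$ in case (b). Then
\[
V(A_{\theta^I},z,z')=V_0(z,z')+H\cdot\mathbf 1\{\text{one of $z,z'$ is in $\zeta_I$ and the other is in $Q\setminus\zeta_I$}\},
\]
where the symmetric function $V_0\in[0,1]$ and the number $H$ do not depend on $I$, and $HJ\pi\asymp1$.
\end{enumerate}
\end{lema}

\section{Comparison with existing bounds}
\label{sec:compare}
Table~\ref{tab:compare} lists the order of the sample size at which each bound falls below a fixed fraction of $G$, at fixed confidence. We write $\chi=1+\Lambda^2/(\gamma_AG)$. The third column gives the growth in $\Lambda=4LR^2$ when $G$, $m$ and the penalties are held constant. In the second row we ignore any logarithms in the stability bounds, which favors them.

\begin{table}[!ht]
\caption{Sample sizes at fixed relative accuracy and confidence.}
\label{tab:compare}
\centering
\renewcommand{\arraystretch}{1.25}
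\begin{tabular}{l||c|c|c}
\hline
Bound & Sample size & Growth in $\Lambda$ & Source weights\\
\hline
Inequality (\ref{eq:old}) from~\cite{Luo} & $\chi^2$ & $\Lambda^4$ & fixed\\
Later stability bounds~\cite{LLK,NN2} & $\chi$ & $\Lambda^2$ & fixed\\
Rademacher bound on the $\ell_1$ ball, as in~\cite{CGY} & $\rho^2$ & $\Lambda^2$ & fixed or learned\\
Theorem~\ref{thm:main}, first entry & $\rho D(\rho,m)$ & $\Lambda\ln\Lambda$ & fixed or learned\\
\hline
\end{tabular}
\end{table}

Three features of the last row follow from (\ref{eq:D}): 1) when $m$ is at most a fixed power of $\rho$, the sample size is of order $\rho\ln(e\rho)$, as for a single source; 2) for larger $m$ it grows at most as $\sqrt{\ln m}$; 3) it reaches the Rademacher value $\rho^2$ only when $\ln m$ is of order $\rho^2$.

\section{Conclusion and Discussion}
\label{sec:conclusion}
The $\ell_1$ penalty on rank-one base metrics makes DTDML generalize without any help from stability. The $md$ coefficients act as $D(\rho,m)$ effective parameters, and this count is exact in the worst case.

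The results have three limits: 1) the absolute constants are not computed, so the comparisons concern orders of magnitude; 2) the lower bound covers small $\gamma_A$, large dimension and $N\ge C\kappa$, and for larger $\gamma_A$ a stability bound can be smaller than the first entry of (\ref{eq:main}); 3) the examples with many sources use negative coefficients, which (\ref{eq:dtdml}) permits. Theorem~\ref{thm:uniform} also applies under a positive semi-definite constraint, but we do not know whether its dependence on $m$ remains necessary there.

\appendices

\section{Proof of Lemma \ref{lem:chain}}
\begin{IEEEproof}
For $f\in F$, put $t=\ell(f)$, $t_j=(\ell(f_j)-\epsilon_j)_+$ and $t_{-1}=0$. Then $t_j=t$ for large $j$, and the increment $v_j=t_j-t_{j-1}$ takes at most $\exp(5\cdot2^j)$ values as $f$ varies. Let $u\ge4$. By Hoeffding's inequality and a union bound, the inequalities
\[
k^{-1/2}\sum_i\sigma_iv_j(i)\le u2^{j/2}\|v_j\|_P
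\]
hold for all $f$ and $j$, except with probability at most $\sum_j\exp(2^j(5-u^2/2))\le2e^{-3u^2/16}$. Summing over $j$ and integrating in $u$, we bound the expectation in the lemma by
\begin{equation}
\label{eq:chain}
C\max_f\sum_j2^{j/2}\|v_j\|_P\le C'\max_f\Big(\|t\|_P+\sum_j2^{j/2}\|t-t_j\|_P\Big).
\end{equation}
Here $\|t\|_P\le\sqrt\tau$, because $0\le t\le1$.

Let $e_j=(|f-f_j|-\epsilon_j)_+$. The Lipschitz property gives $t-2\epsilon_j-e_j\le\ell(f_j)-\epsilon_j\le t+e_j$. Since $t$ and $t_j$ are nonnegative,
\[
|t-t_j|\le\min\{t,2\epsilon_j\}+e_j .
\]
The terms $e_j$ contribute at most $D_2$ to the last sum in (\ref{eq:chain}).

For the remaining terms, define $\eta_j=\sum_{l\ge j}2^{(l-j)/2}\epsilon_l$. Then $\eta_j\ge\epsilon_j$ and $\eta_j\ge\sqrt2\,\eta_{j+1}$. Exchanging the sums gives $\sum_j2^j\eta_j\le4D_1$. Below we omit the indices with $\eta_j=0$. For every number $x\ge0$, two geometric series give
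\[
\sum_j\frac{\min\{x,\eta_j\}^2}{\eta_j}=\sum_{\eta_j\le x}\eta_j+\sum_{\eta_j>x}\frac{x^2}{\eta_j}\le8x .
\]
Apply this to each coordinate of $t$. By the Cauchy--Schwarz inequality,
\[
\sum_j2^{j/2}\|\min\{t,2\epsilon_j\}\|_P\le2\Big(\sum_j2^j\eta_j\Big)^{1/2}\Big(P\sum_j\frac{\min\{t,\eta_j\}^2}{\eta_j}\Big)^{1/2}\le2\sqrt{32\,D_1\tau}.
\]
Substitution in (\ref{eq:chain}) proves the lemma.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:local}}
\begin{IEEEproof}
Let $a$, $\beta$ and $D$ be as in (\ref{eq:D}). If $a=\rho^2$, then $D=\rho$. In that case the contraction principle~\cite{LT} and $\|A_\theta\|_F\le1$ bound the expectation by
\[
\E\Big\|\sum_i\sigma_i\xi_i\xi_i^T\Big\|_F\le\sqrt k\le\sqrt{sD}.
\]
We may thus assume that $a=\ln(em\rho)\le\rho^2$. By separability it suffices to treat a finite set $F$ of admissible vectors $f_\theta$. Fix one $\theta$ for each $f\in F$.

\emph{Step 1: splitting the base metrics.} Let $h_r(i)=(u_r^T\xi_i)^2\in[0,1]$ and $\mu_r=Ph_r$. By (\ref{eq:frame}), $\sum_r\mu_r\le m$. Call $r$ heavy if $\mu_r>1/(m\rho^2)$, and light otherwise. There are at most $m^2\rho^2$ heavy indices. Write
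\[
f(i)=\xi_i^TW_f\xi_i+f'(i),\qquad W_f=\sum_{r\ \mathrm{heavy}}\theta_ru_ru_r^T,\qquad f'=\sum_{r\ \mathrm{light}}\theta_rh_r .
\]
Then $\|W_f\|_F\le1$. For a $d\times d$ matrix $\Gamma$ of independent standard Gaussians, the Gaussian maximal inequality gives
\begin{equation}
\label{eq:heavy}
\E\max_f\langle\Gamma,W_f\rangle\le\sqrt{2\ln(2m^2\rho^2)}\le2\sqrt a .
\end{equation}
For a standard Gaussian vector $\Gamma'\in\mathbb R^k$, the variable $\langle\Gamma',h_r\rangle/\sqrt k$ has variance $\|h_r\|_P^2\le\mu_r$. Bounding a maximum by a sum of fourth powers, we get
\begin{equation}
\label{eq:light}
\E\max_f\frac{\langle\Gamma',f'\rangle}{\sqrt k}\le\Big(3\sum_{r\ \mathrm{light}}\mu_r^2\Big)^{1/4}\le\Big(\frac3{\rho^2}\Big)^{1/4}\le\frac2{\sqrt\rho}.
\end{equation}

\emph{Step 2: a sub-Gaussian seminorm.} On $d\times d$ matrices define
\[
\|W\|_*=\inf\Big\{x>0:\frac1k\sum_i\exp\big((\xi_i^TW\xi_i)^2/x^2\big)\le2\Big\}.
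\]
Let $Z=\frac1k\sum_i\exp((\xi_i^T\Gamma\xi_i)^2/4)$. Then $Z\ge1$ and $\E Z\le\sqrt2$. By concavity,
\[
\frac1k\sum_i\exp\big((\xi_i^T\Gamma\xi_i)^2/(4Z)\big)\le Z^{1/Z}<2 .
\]
Thus $\E\|\Gamma\|_*\le2\E\sqrt Z\le3$. By part 2 of Theorem~\ref{thm:tools}, a Frobenius ball of radius $x$ is covered by at most $\exp(2^j)$ balls of $\|\cdot\|_*$-radius $C_02^{-j/2}x$.

Moreover, $(y-b)_+^2\le e^{y^2-b^2}$ for all $y,b\ge0$. So if $\|W\|_*\le x$ and $v(i)=\xi_i^TW\xi_i$, then
\begin{equation}
\label{eq:tail}
\|(|v|-bx)_+\|_P\le\sqrt2\,x\,e^{-b^2/2}\qquad(b\ge0).
\end{equation}

\emph{Step 3: the chain.} Apply part 1 of Theorem~\ref{thm:tools} to the sets $\{W_f\}$ and $\{f'/\sqrt k\}$. Let $d_j\le2$ be the diameter of the level-$j$ cell of $W_f$. Let $f'_j/\sqrt k$ be a fixed representative of the level-$j$ cell of $f'/\sqrt k$. By (\ref{eq:heavy}) and (\ref{eq:light}), for every $f$,
\begin{equation}
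\label{eq:mm}
\sum_j2^{j/2}d_j\le C\sqrt a,\qquad\sum_j2^{j/2}\|f'-f'_j\|_P\le C/\sqrt\rho .
\end{equation}
Cover each cell of the first partition as in Step 2. This assigns to $f$ a center $W_j$ with $\|W_f-W_j\|_*\le C_02^{-j/2}d_j$. For a singleton cell take $W_j=W_f$. Let $j_0=\lfloor\log_2a\rfloor$ and define
\[
b_j=\sqrt{\beta+(j_0-j)_+},\qquad f_j(i)=\xi_i^TW_j\xi_i+f'_j(i),\qquad\epsilon_j=C_02^{-j/2}d_jb_j .
\]
The pair $(f_j,\epsilon_j)$ is determined by two cells and one center. It therefore takes at most $2^{2^j}2^{2^j}e^{2^j}\le\exp(3\cdot2^j)$ values. It equals $(f,0)$ for large $j$.

\emph{Step 4: the two sums.} By (\ref{eq:mm}), $\beta\ge1$ and $2^{j_0}\le a$,
\[
\sum_j2^j\epsilon_j\le C_0\sqrt\beta\sum_j2^{j/2}d_j+2C_0\sum_{j<j_0}2^{j/2}\sqrt{j_0-j}\le C\sqrt{a\beta}=CD .
\]
By (\ref{eq:tail}) and (\ref{eq:mm}),
\[
\sum_j2^{j/2}\|(|f-f_j|-\epsilon_j)_+\|_P\le\sqrt2\,C_0e^{-\beta/2}\sum_jd_je^{-(j_0-j)_+/2}+\frac C{\sqrt\rho}.
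\]
In the sum on the right, the terms with $j<j_0$ are bounded by a geometric series. The others add up to at most $2^{-j_0/2}C\sqrt a\le C'$. Also $e^{-\beta/2}\le\sqrt a/\rho\le(\sqrt a/\rho)^{1/2}\le\sqrt{D/\rho}$, and $D\ge1$. The whole right side is thus at most $C\sqrt{D/\rho}$.

Lemma~\ref{lem:chain} with $\tau=s/k\ge1/\rho$ now gives the bound $C\sqrt k\,(\sqrt\tau+\sqrt{\tau D}+\sqrt{D/\rho})\le C_1\sqrt{sD}$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:uniform} and Corollary \ref{cor:fast}}
\label{app:uniform}
\begin{IEEEproof}
Let $k=\lfloor N/2\rfloor\ge N/3$ and $D=D(\rho,m)$. Suprema over $\theta$ are taken over $\|\theta\|_1\le B$. Define
\[
X_\pm=\frac1M\sup_\theta\big[\pm(\Rp-\Rn)(A_\theta)-\lambda(\Rp+\Rn)(A_\theta)\big],\qquad t_i(\theta)=\frac{V(A_\theta,z_{2i-1},z_{2i})}M\quad(i\le k),
\]
and let $t_i'$ be computed from an independent sample. The statistic $\Rn(A_\theta)/M$ is the average of $\frac1k\sum_it_i(\theta)$ over all permutations of the sample~\cite{Hoe}. Jensen's inequality therefore gives, for $\nu>0$,
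\[
\E e^{\nu kX_\pm}\le\E\exp\Big(\nu\sup_\theta\sum_i\big[\pm(t_i'-t_i)-\lambda(t_i'+t_i)\big]\Big).
\]
Exchanging $t_i$ and $t_i'$ at random replaces $\pm$ by $\sigma_i$. Splitting the supremum and using the Cauchy--Schwarz inequality, we obtain
\begin{equation}
\label{eq:sym}
\E e^{\nu kX_\pm}\le\E e^{2\nu Y},\qquad Y=\sup_\theta\sum_i(\sigma_i-\lambda)t_i(\theta).
\end{equation}

Condition on the sample, and put
\[
\xi_i=\frac{x_{2i-1}-x_{2i}}{2R},\qquad\ell_i(v)=\frac1Mg\big(y_{2i-1,2i}[1-4R^2Bv]\big).
\]
Then $t_i(\theta)=\ell_i(f_{\theta/B}(i))$, and $\ell_i$ is nonnegative with Lipschitz constant $\Lambda B/M\le1$. Hence Lemma~\ref{lem:local} applies. Let
\[
u_0=\lambda k/\rho+\max\{16C_1^2,128\}D/\lambda .
\]
For $u\ge u_0$ and $j\ge0$, put $s_j=2^ju/\lambda$ and $Z_j=\sup\{\sum_i\sigma_it_i(\theta):\sum_it_i(\theta)\le s_j\}$. Indices $j$ for which this set is empty are ignored.

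If $Y>u$, some $\theta$ has $\sum_i\sigma_it_i>u+\lambda\sum_it_i$. For the smallest $j$ with $\sum_it_i\le s_j$, the right side is at least $\lambda s_j/2$, so $Z_j>\lambda s_j/2$. On the other hand, $s_j\ge k/\rho$ and $s_j\ge16C_1^2D/\lambda^2$, so Lemma~\ref{lem:local} gives $\E_\sigma Z_j\le\lambda s_j/4$.

Since $\sum_it_i^2\le\sum_it_i$, the variable $Z_j$ is a convex $\sqrt{s_j}$-Lipschitz function of the signs. Such a function exceeds its mean by more than $x$ with probability at most $e^{-x^2/(8s_j)}$ \cite[Theorem~6.10]{BLM}. As $\lambda u\ge128$, it follows that
\[
\Pr\nolimits_\sigma(Y>u)\le\sum_{j\ge0}e^{-2^j\lambda u/128}\le2e^{-\lambda u/128}\qquad(u\ge u_0).
\]
Integration gives $\E e^{\lambda Y/256}\le3e^{\lambda u_0/256}$. Take $\nu=\lambda/512$ in (\ref{eq:sym}). By Markov's inequality, with probability at least $1-\delta$,
\[
\max\{X_+,X_-\}\le\frac{2u_0}k+\frac{512\ln(6/\delta)}{\lambda k}\le\frac{2\lambda}\rho+\frac{C[D+\ln(2/\delta)]}{\lambda N}.
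\]
Using $\Rp+\Rn\le|\Rp-\Rn|+2\Rn$ and $\lambda\le1/2$, we obtain (\ref{eq:uniform}).

For the corollary, apply (\ref{eq:uniform}) with $\rho=N$ and take a union bound over $\lambda=2^{-j}$, $1\le j\le\lceil\log_2N\rceil$. By (\ref{eq:Drange}), the right side is at most $4\lambda(\Rn+M/N)+C\mathcal E/\lambda$ for each of these values. The number $\lambda_*=\sqrt{\mathcal E/(\Rn+M/N)}$ is at least $(2N)^{-1/2}\ge1/N$. We can thus choose $\lambda$ within a factor two of $\min\{\lambda_*,1/2\}$. Since $M/N\le\mathcal E$, the corollary follows.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:main}}
\begin{IEEEproof}
Let $\hat\alpha$ denote the weights of the solution. Compare the solution with $\theta_S$ and the weights that define $A_S$. In the learned case these weights are uniform, so they minimize $\|\alpha\|_2$ on the simplex. In both cases we get
\begin{equation}
\label{eq:apriori}
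\Rn(A_\cN)+\frac{\gamma_A}2\Big\|A_\cN-\sum_p\hat\alpha_pA_p\Big\|_F^2+\gamma_C\|\theta_\cN\|_1\le G .
\end{equation}
If $G=0$, then $\theta_\cN=\theta_S=0$ and both risks vanish. Otherwise let $B=G/\gamma_C$ and $M=2G\rho\ge\Lambda B$. For $\|\theta\|_1\le B$, (\ref{eq:lip}) gives $V(A_\theta,\cdot,\cdot)\le g_{A_S}+2\Lambda B\le M$. By (\ref{eq:apriori}) and Theorem~\ref{thm:uniform}, with probability at least $1-\delta/2$,
\[
|\Rp(A_\cN)-\Rn(A_\cN)|\le12\lambda G+\frac{CG\kappa}{\lambda N}.
\]
The choice $\lambda=\min\{1/2,\sqrt{\kappa/N}\}$ gives the first entry of (\ref{eq:main}).

By (\ref{eq:apriori}), $A_\cN$ also lies in the Frobenius ball of radius $\Delta=\sqrt{2G/\gamma_A}+\omega$ around $A_S$. On this ball, $0\le V\le g_{A_S}+\Lambda\Delta$. The permutation average of Appendix~\ref{app:uniform}, symmetrization and contraction give
\[
\E\sup_{\|A-A_S\|_F\le\Delta}\pm(\Rp-\Rn)(A)\le\frac{2\Lambda\Delta}k\,\E\Big\|\sum_{i=1}^k\sigma_i\xi_i\xi_i^T\Big\|_F\le\frac{2\Lambda\Delta}{\sqrt k}.
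\]
Replacing one sample changes each supremum by at most $2(g_{A_S}+\Lambda\Delta)/N$. McDiarmid's inequality gives the second entry with probability at least $1-\delta/2$.
\end{IEEEproof}

\section{Proof of Lemma \ref{lem:hard}}
\begin{IEEEproof}
A similar pair at squared distance $x$ has loss $(x-1)_+$, and a dissimilar pair has loss $(1-x)_+$. Two copies of one point have loss zero. Two independent samples form the unordered pair $\{o,\zeta_i\}$ with probability $\pi$, and the pair $\{o,o'\}$ with probability $7/16$. In each case we bound the penalized risk from below by a constant, and then show that every $\theta^I$ attains it.

\emph{Case (a).} Let $d=K$, and let all $m$ bases be the standard basis. Put $\zeta_i=e_i$ and $o'=-(2K)^{-1/2}\sum_ie_i$. Every $A_\theta$ has the form $\operatorname{diag}(\vartheta)$, with $\|\theta\|_1\ge\sum_i\vartheta_i$. Let
\[
\nu=2K\big[\pi+2\pi^2(K-1)+\gamma\big]\le2\Big(\frac1{16}+\frac1{128}+\frac18\Big)<\frac7{16}.
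\]
Then
\begin{equation}
\label{eq:duala}
\Rp(A_\theta)+\gamma\|\theta\|_1\ge\pi\sum_i(\vartheta_i-1)+\pi^2\sum_{i\ne j}(\vartheta_i+\vartheta_j-1)+\nu\Big(1-\frac1{2K}\sum_i\vartheta_i\Big)+\gamma\sum_i\vartheta_i ,
\end{equation}
where the second sum is over ordered pairs. By the choice of $\nu$, the right side does not depend on $\vartheta$.

For $I=\{s\}$, take $\vartheta_i=1+K\mathbf 1\{i=s\}$, with all coefficients on the first basis. Distinct points of the first class are at squared distance at least one. The pair $\{o,o'\}$ is at squared distance exactly one. Each $\zeta_i-o'$ dominates the nonnegative vector $-o'$ coordinatewise, so the pair $\{\zeta_i,o'\}$ has loss zero. Hence (\ref{eq:duala}) is an equality. We have $\|\theta^I\|_1=2K\le C\rho$. Property 2 holds with $H=K$, and with $V_0$ the indicator that the pair consists of two different points $\zeta_i,\zeta_j$.

\emph{Case (b).} Let $e_+,e_-,e_0,e_1,\ldots,e_K$ be orthonormal vectors in $\mathbb R^d$, and let $\mathcal S$ be their span. Put
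\[
\mu_\pm=1+\frac{1\pm2\sqrt J}K,\qquad\nu=\frac{\mu_--48\gamma}8,\qquad q=\frac{\mu_++48\gamma}{\mu_--48\gamma}.
\]
We have $1-2/\rho\le\mu_-\le1$ and $0\le\mu_+-\mu_-\le4/\rho$. For large $\rho$ it follows that $0<\nu\le1/8$, $1<q\le3/2$ and $q-1\asymp1/\rho$. Define
\[
\zeta_i=e_0+e_i,\qquad o'=-\frac{e_0+(\sqrt q-1)e_+}{\sqrt2},\qquad v_I^\pm=\frac1{\sqrt3}\Big(e_\pm+e_0\pm\frac1{\sqrt J}\sum_{i\in I}e_i\Big).
\]
All the points have squared norm at most two, and $v_I^+,v_I^-$ are orthonormal.

We complete each pair $v_I^\pm$ to a basis as follows. Take $d-2$ to be a power of two that is at least $2(K+1)/\gamma$. Choose an orthonormal basis of the complement of the pair, with $K+1$ vectors in $\mathcal S$ and the others orthogonal to $\mathcal S$, and mix it by a normalized Hadamard matrix. Each resulting vector $u$ has a projection on $\mathcal S$ of squared length $(K+1)/(d-2)\le\gamma/2$. Thus $(u^T\zeta_i)^2\le\gamma$ and $(u^To')^2\le\gamma$. This gives $\binom KJ\le m$ bases, and we repeat one of them to reach $m$.

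Consider the linear functional $\mathcal L(A)=\pi\sum_i\|\zeta_i\|_A^2-\nu\|o'\|_A^2$. Keeping only the pairs that contain $o$, we have
\begin{equation}
\label{eq:dualb}
\Rp(A)\ge\pi\sum_i(\|\zeta_i\|_A^2-1)+\nu(1-\|o'\|_A^2)=\nu-\frac1{16}+\mathcal L(A).
\end{equation}
Fix $I$ and write $w_i=\mathbf 1\{i\in I\}/\sqrt J$. Then $3(\zeta_i^Tv_I^\pm)^2=(1\pm w_i)^2$, whose average over $i$ is $\mu_\pm$. Also $3(o'^Tv_I^+)^2=q/2$ and $3(o'^Tv_I^-)^2=1/2$. Therefore
\[
\mathcal L\big(v_I^+(v_I^+)^T\big)=\frac13\Big(\frac{\mu_+}{16}-\frac{\nu q}2\Big)=-\gamma,\qquad\mathcal L\big(v_I^-(v_I^-)^T\big)=\frac13\Big(\frac{\mu_-}{16}-\frac\nu2\Big)=\gamma .
\]
For each vector $u$ added in the completion, $\mathcal L(uu^T)$ is a difference of two numbers in $[0,\gamma]$. So $|\mathcal L(u_ru_r^T)|\le\gamma$ for all $r$, and (\ref{eq:dualb}) gives $\Rp(A_\theta)+\gamma\|\theta\|_1\ge\nu-1/16$ for every $\theta$.

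Let $b=(2-q)/(q-1)\asymp\rho$. Let $\theta^I$ put the coefficient $3(b+1)$ on $v_I^+$, the coefficient $-3b$ on $v_I^-$, and zero elsewhere. For $A=A_{\theta^I}$,
\begin{align*}
\|o'\|_A^2&=\tfrac12[(b+1)q-b]=1,\\
\|\zeta_i\|_A^2&=1+(4b+2)w_i+w_i^2\ge1,\\
\|\zeta_i-\zeta_j\|_A^2&=(w_i-w_j)^2\le1,\\
\|\zeta_i-o'\|_A^2&=(b+1)\big(1+w_i+\sqrt{q/2}\big)^2-b\big(1-w_i+\sqrt{1/2}\big)^2\ge1 .
\end{align*}
Hence (\ref{eq:dualb}) is an equality. Since $\mathcal L(A)=-\gamma\|\theta^I\|_1$, the vector $\theta^I$ is a minimizer, and $\|\theta^I\|_1=6b+3\le C\rho$. Property 2 holds with $V_0=0$ and $H=(4b+2)/\sqrt J+1/J$. Finally, $HJ\pi\asymp\rho\sqrt J/K\asymp1$.
\end{IEEEproof}

\section{Proof of Theorem \ref{thm:lower}}
\begin{IEEEproof}
Multiply the data by $s$, all metrics and coefficients by $s^{-2}$, $\gamma_C$ by $s^2$, and $\gamma_A$ by $s^4$. This preserves the objective, the risks, $G$, $\rho$ and $\gamma_A/\gamma_C^2$. We may thus assume that $R^2=2$ and $\gamma=\gamma_C=8/(\rho-1)$.

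We use a problem from Lemma~\ref{lem:hard}, to be selected in Step 2. The source metrics have the bases of that lemma as eigenbases, with distinct positive eigenvalues that sum to $1/16$. All squared distances under $A_S$ then lie in $[0,1/2]$, so $1/2\le G\le2$. The constant $\rho_0$ is chosen last, and the constants implicit in $\asymp$ do not depend on it.

\emph{Step 1: reduction to the vectors $\theta^I$.} Compare a solution of (\ref{eq:dtdml}) with $\theta^I$ and the weights that define $A_S$. Since $\|A_{\theta^I}-A_S\|_F\le C/\gamma$,
\[
\Rn(A_\cN)+\gamma\|\theta_\cN\|_1\le\Rn(A_{\theta^I})+\gamma\|\theta^I\|_1+C\gamma_A/\gamma^2 .
\]
Lemma~\ref{lem:hard} gives $\Rp(A_\cN)+\gamma\|\theta_\cN\|_1\ge\Rp(A_{\theta^I})+\gamma\|\theta^I\|_1$. Subtracting, we find
\begin{equation}
\label{eq:reduce}
\Rp(A_\cN)-\Rn(A_\cN)\ge\max_I(\Rp-\Rn)(A_{\theta^I})-C\gamma_A/\gamma^2 .
\end{equation}

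\emph{Step 2: undersampled points.} Let $N_i$ count the occurrences of $\zeta_i$ in $\cN$. For a parameter $t\ge3$, put $\epsilon=\sqrt{t/(N\pi)}=4\sqrt{Kt/N}$, and call $i$ \emph{low} if $N_i\le(1-\epsilon)N\pi$. The reverse Chernoff bound of Klein and Young~\cite{KY} states that a binomial variable with parameters $N$ and $\pi\le1/2$ is at most $(1-\epsilon)N\pi$ with probability at least $\exp(-9\epsilon^2N\pi)$, provided that $\epsilon\le1/2$ and $\epsilon^2N\pi\ge3$. So each index is low with probability at least $e^{-9t}$ when $N\ge64Kt$.

We claim that the problem and $t\ge3$ can be chosen so that
\begin{equation}
\label{eq:claim}
Kt\asymp\kappa,\qquad\Pr(\text{at least $J$ indices are low})\ge3\delta .
\end{equation}
The first relation and $N\ge C\kappa$ ensure that $N\ge64Kt$.

One choice that gives the second relation is $t=\frac19\ln(K/(8J))$. The number $Y$ of low indices then has mean at least $8J$. For $j\ne i$, the conditional probability that $j$ is low is nondecreasing in $N_i$, while the indicator that $i$ is low is nonincreasing in $N_i$. The indicators thus have nonpositive covariances, and $\operatorname{Var}Y\le\E Y$. Chebyshev's inequality gives $\Pr(Y\ge J)\ge5/6\ge3\delta$.

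Let $a$, $\beta$ and $D$ be as in (\ref{eq:D}), and let $c_1\le1/4$ be a small absolute constant. There are three cases.

\emph{(i) $\ln(2/\delta)\ge D$.} Use problem (a) and $t=\frac19\ln(1/(3\delta))$. Since $D\ge\ln(e\rho_0)$, we have $t\ge3$ and $Kt\asymp\rho\ln(2/\delta)\asymp\kappa$. The index $1$ is low with probability at least $3\delta$.

\emph{(ii) $\ln(2/\delta)<D$ and $c_1a<\beta$.} Then $\ln(e\rho)\le D\le\beta/\sqrt{c_1}\le2\ln(e\rho)/\sqrt{c_1}$, so $\kappa\asymp\rho\ln\rho$. Use problem (a) and $t=\frac19\ln(K/8)\asymp\ln\rho$.

\emph{(iii) $\ln(2/\delta)<D$ and $c_1a\ge\beta$.} Put $J=\lfloor c_1a/\beta\rfloor\in[1,\rho^2]$, $K=\lceil\rho\sqrt J\rceil$ and $t=\frac19\ln(K/(8J))$. Since $\rho^2/a=e^{\beta-1}$,
\[
\frac{\beta e^{\beta-1}}{c_1}\le\Big(\frac KJ\Big)^2\le\frac{8\beta e^{\beta-1}}{c_1}.
\]
For small enough $c_1$ and all $\beta\ge1$, this gives
\[
27+\frac\beta2\le\ln\frac K{8J}\le\ln\frac{eK}J\le\beta\Big(3+\ln\frac1{c_1}\Big)\le\frac\beta{2c_1}.
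\]
Hence $t\ge3$, $t\asymp\beta$ and $\ln\binom KJ\le J\ln(eK/J)\le a/2$. Moreover $a\ge D/\sqrt{c_1}\ge2\ln(e\rho)$, so $\ln m\ge a-\ln(e\rho)\ge a/2$. Problem (b) is therefore available, and $Kt\asymp\rho\sqrt{a/\beta}\,\beta=\rho D\asymp\kappa$. This proves (\ref{eq:claim}).

\emph{Step 3: the resulting error.} On the event in (\ref{eq:claim}), let $I$ consist of $J$ low indices. Let $p=J\pi\le1/16$ and $p_Q\ge1/2$ be the probabilities of $\zeta_I$ and $Q$, and let $\hat p\le(1-\epsilon)p$ and $\hat p_Q$ be their empirical frequencies. Let $\hat V_0$ be the average of $V_0$ over the sample pairs. Put $\iota=1$ in problem (a) and $\iota=0$ in problem (b). By property 2 of Lemma~\ref{lem:hard},
\[
\Rp(A_{\theta^I})=\E V_0+2Hp(p_Q-\iota p),\qquad\Rn(A_{\theta^I})=\hat V_0+\frac{2HN}{N-1}\,\hat p(\hat p_Q-\iota\hat p).
\]
We have $p(p_Q-\iota p)-\hat p(p_Q-\iota\hat p)=(p-\hat p)(p_Q-\iota(p+\hat p))\ge3\epsilon p/8$. Therefore
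\[
(\Rp-\Rn)(A_{\theta^I})\ge2Hp\Big(\frac{3\epsilon}8-|\hat p_Q-p_Q|-\frac1{N-1}\Big)-|\hat V_0-\E V_0| .
\]
Neither $Q$ nor $V_0$ depends on $I$. By McDiarmid's inequality, with probability at least $1-\delta$, each of the three subtracted quantities is at most $C\sqrt{\ln(2/\delta)/N}\le C\sqrt{\kappa/(\rho_0N)}$. Also $Hp\asymp1$ and $\epsilon\asymp\sqrt{\kappa/N}$. For large $\rho_0$, the maximum in (\ref{eq:reduce}) is thus at least $c'\sqrt{\kappa/N}$ with probability at least $2\delta$. The assumption on $\gamma_A$, with $c$ small enough, and the bound $G\le2$ give the theorem.
\end{IEEEproof}

\end{document}
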